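# When the Satisfiability Bounds of an Interval-valued Markov Chain Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Interval-valued Markov Chain (IMC) assigns a lower and an upper probability to every $\omega$-regular property. We call the set of values at which these bounds can coincide the *spectrum* of the IMC, and we determine all spectra of IMCs with rational transition bounds and a fixed initial state. They are exactly the recursively enumerable sets of rationals in $[0,1]$ that contain $0$ and are symmetric about $1/2$. This holds in both the adversarial and the once-and-for-all interpretation, and the only relation between the two spectra of an IMC is that the first is contained in the second. We also prove that it is undecidable whether some property has both bounds equal to $1/2$, and whether both bounds can be brought arbitrarily close to $1/2$. These two problems remain undecidable when all states have distinct labels and all probabilities are known exactly, except for the bias of one binary choice, which lies in an arbitrarily short interval.

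## I. INTRODUCTION

When the transition probabilities of a Markov Chain are only known to lie in intervals, a specification has a lower and an upper probability of being satisfied. These bounds depend on how the uncertainty is resolved. In an *Uncertain Markov Chain* (UMC), the probabilities are selected once. In an *Interval Markov Decision Process* (IMDP), an adversary selects them again at every step.

Dutreix and Coogan [1] compute the IMDP bounds of an $\omega$-regular property from the product of the IMC with a Deterministic Rabin Automaton (DRA). Complexity results for the two interpretations appear in [2], [3], and models with a controller are treated in [4], [5], [6]. In all of these works the property is given. We instead fix the IMC and ask which probabilities it determines exactly. In the case study of [1], the two bounds agree only at $0$ and $1$. Where else can they agree?

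A property whose bounds both equal $1/2$ turns an uncertain system into a fair coin, so the closest earlier work concerns randomness extraction. Fair bits can be obtained from a coin of unknown constant bias [7] and from an unknown Markov source [8]. Santha and Vazirani [9] showed that this fails for a coin whose bias is controlled by an adversary. Beigi, Etesami and Gohari [10] described the pairs of lower and upper probabilities attainable for that coin, and introduced sources in which the adversary chooses among dice. Beigi, Bogdanov, Etesami and Guo [11] gave a decidable criterion for extracting an almost fair bit from such a source. In [10] and [11], the same dice are available at every step. In an IMC, the available dice depend on the current state.

We show that this dependence rules out any decidable criterion, for exact as well as approximate extraction, even with a single uncertain state (Theorem 1). We then characterize the sets of exactly determined probabilities of IMCs with rational bounds, jointly for the two interpretations (Theorem 2). The constructions combine uncertain transitions with exactly known ones. Under the IMDP interpretation this is unavoidable (Lemma 1).

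The proofs view a known choice as a weighted sum of sets of numbers and an uncertain choice as an intersection. The idea of storing a computation in digits, editing it by addition and checking it by intersection comes from the work of Jeż and Okhotin on equations over sets of natural numbers [12]. Their results do not apply directly, because an IMC only forms convex combinations and all its sets are symmetric and contain $0$ and $1$. Two further steps are needed here. We check an entire computation with one intersection, and we pass from specially encoded numbers to arbitrary rationals by a general position argument.

Section II fixes notation and Section III states the problem. Section IV contains the results and their proofs. Section V works through a small example.

## II. PRELIMINARIES

An *IMC* $\mathcal I$ consists of a finite set of labeled states, an initial state, and a closed subinterval of $[0,1]$ with rational endpoints for each ordered pair of states. A Markov Chain is *induced* by $\mathcal I$ if all its transition probabilities lie in these intervals. At least one such chain is assumed to exist.

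An *adversary* maps each finite path to an induced chain, which governs the next step. The *IMDP bounds* of a property of label sequences are the infimum and supremum of its probability over all adversaries. Its *UMC bounds* are the infimum and supremum over all induced chains.

A state is *uncertain* if one of its outgoing intervals is not a point. Fix a rational $\varepsilon\in(0,1/2)$ for the whole paper.

- An *$\varepsilon$-state* has exactly two successors, each with the interval $[1/2-\varepsilon,1/2+\varepsilon]$.
- An IMC is *simple* if its states have distinct labels and all its uncertain states are $\varepsilon$-states. We then identify states with their labels.
- A *sink* is a state with a self-loop of probability $1$. A simple IMC is *absorbing* if every state can reach a sink.

No transition of a simple IMC can be switched off. Its product with any DRA is therefore both accepting-static and non-accepting-static in the sense of [1].

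In an absorbing IMC, the probability of not reaching a sink within $T$ steps is at most a computable rational $\tau_T\to0$, uniformly over adversaries. Up to null sets, an event is thus a set of *absorbed paths*, that is, finite paths ending at their first sink. The $\omega$-regular properties correspond to the regular sets of absorbed paths.

We abbreviate "ultimately periodic" by *u.p.* and "recursively enumerable" by *r.e.*

## III. PROBLEM FORMULATION

**Definition 1.** Fix one of the two interpretations. An event is *exact with value $x$* if both its bounds equal $x$. The *spectrum* $S(\mathcal I)$ is the set of values of exact $\omega$-regular properties, and $S^*(\mathcal I)$ is the set of values of exact measurable events. A number $x$ is *approximable* if, for every $\delta>0$, some $\omega$-regular property has both bounds within $\delta$ of $x$.

We write $S_{\rm IMDP}$ and $S_{\rm UMC}$ when the interpretation matters. An IMC *realizes* $X$ if both its spectra equal $X$.

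**Definition 2.** A set $X\subseteq\mathbb Q\cap[0,1]$ is *admissible* if it is r.e., contains $0$, and satisfies $X=1-X$.

**Fact 1.** Under either interpretation, the bounds of a given $\omega$-regular property can be effectively compared with any rational. Both spectra of an IMC are admissible, and $S_{\rm IMDP}(\mathcal I)\subseteq S_{\rm UMC}(\mathcal I)$.

*Proof.* The IMDP bounds are those of the finite Markov decision process whose actions are the vertices of the transition polytopes [2], [4]. They are computable rationals [13]. For a UMC, fix the set of transitions with positive probability. The product construction [13] then expresses the probability of the property as a rational function of the transition probabilities. Comparisons are therefore decidable in the first-order theory of the reals.

Some induced chain has rational entries, so every value in a spectrum is rational. Enumerating pairs of a DRA and a rational shows that spectra are r.e. The empty property has value $0$, and complementation gives the symmetry. The inclusion holds because an induced chain is a constant adversary. ∎

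**Problem statement:** *Determine which pairs of sets occur as $(S_{\rm IMDP}(\mathcal I),S_{\rm UMC}(\mathcal I))$, and whether one can decide from $\mathcal I$ that $1/2$ belongs to a spectrum or is approximable.*

## IV. CHARACTERIZING THE SPECTRA OF IMCS

We first describe how spectra behave under composition. Next, we make one uncertain state check the steps of a machine, which gives undecidability and realizes r.e. sets of suitably encoded numbers. Finally, we remove the encoding.

### A. Known and Uncertain Choices

The first lemma is a qualitative form of the Santha–Vazirani argument [9].

**Lemma 1.** *Suppose that no transition of $\mathcal I$ has a probability in $(0,1)$ common to all induced chains. Then $S_{\rm IMDP}(\mathcal I)=\{0,1\}$.*

*Proof.* By averaging induced chains, choose one, $\mathcal M$, in which every transition probability that can vary lies strictly inside its interval. Let $\phi$ be exact with value $x$, and let $\pi$ be a finite path of positive probability in $\mathcal M$. The conditional probability $v(\pi)$ of $\phi$ given $\pi$ does not depend on the adversary's subsequent behavior. Otherwise, two adversaries that follow $\mathcal M$ except after $\pi$ would give $\phi$ different probabilities.

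The last state of $\pi$ either has a single successor in $\mathcal M$, or allows a little probability to be moved between any two of its successors. In both cases $v$ has the same value on all one-step extensions of $\pi$. Hence $v$ is identically $x$, and Lévy's zero-one law gives $x\in\{0,1\}$. ∎

Let $\mathcal I_1,\dots,\mathcal I_k$ be disjoint simple IMCs, and let $p_1,\dots,p_k$ be positive rationals with sum $1$. The IMC $\sum_jp_j\mathcal I_j$ has a new initial state, which moves to the initial state of $\mathcal I_j$ with probability exactly $p_j$. The IMC $\mathcal I_1\wedge\mathcal I_2$ has a new initial $\varepsilon$-state, whose successors are the initial states of $\mathcal I_1$ and $\mathcal I_2$.

**Lemma 2.** *Under either interpretation,*
$$S\Big(\sum_jp_j\mathcal I_j\Big)=\Big\{\sum_jp_jx_j: x_j\in S(\mathcal I_j)\Big\},\qquad S(\mathcal I_1\wedge\mathcal I_2)=S(\mathcal I_1)\cap S(\mathcal I_2).$$
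*The same identities hold for $S^*$.*

*Proof.* An event of the composite consists of one event in each component, and it is $\omega$-regular exactly when they all are. Their probabilities $f_j$ are governed by separate choices of the environment. So $\sum_jp_jf_j$ is constant if and only if every $f_j$ is constant. In $\mathcal I_1\wedge\mathcal I_2$ the probability is $\xi f_1+(1-\xi)f_2$, where $\xi$ ranges over an interval. This is constant if and only if $f_1$ and $f_2$ are constant and equal. ∎

The spectrum of a known die is the set of subset sums of its weights. The next lemma designs dice that attain some values and miss others.

**Lemma 3.** *Let $\mu>0$ be rational. Let $F\subseteq[0,\mu]$ and $Z$ be disjoint finite sets of rationals, with $0\in F$ and $F=\mu-F$. One can compute a finite list of positive rationals with total $\mu$ whose subset sums include all of $F$ and no element of $Z$.*

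*Proof.* Write $F\setminus\{0,\mu\}=\{f_1,\dots,f_r\}$. Consider weights $\theta_\sigma$, for $\sigma\in\{0,1\}^r$, in the rational affine space defined by
$$\sum_\sigma\theta_\sigma=\mu,\qquad\sum_\sigma\sigma_j\theta_\sigma=f_j\quad(1\le j\le r).$$
This space contains a strictly positive point, namely $\mu$ times the product distribution with marginals $f_j/\mu$. At each of its points, the subset sums include $F$.

Suppose that $\sum_{\sigma\in J}\theta_\sigma$ is constant on the space. Then the indicator of $J$ is an affine function of $\sigma$. An affine function with two nonzero linear coefficients takes at least three values on the cube. The indicator is therefore $0$, $1$, $\sigma_j$ or $1-\sigma_j$, and the constant belongs to $F$.

Avoiding $Z$ thus excludes only finitely many proper affine subspaces. A positive rational point outside them exists and can be found by search. ∎

### B. Computation with One Uncertain State

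Fix an integer $D\ge1$. A *row* is a sequence $a=a_0a_1\ldots$ of digits in $\{0,\dots,D\}$. For an integer $N\ge2$, put $\lambda=1/N$ and
$$\operatorname{val}(a)=\frac{1-\lambda}{D}\sum_{i\ge0}\lambda^ia_i .$$
*Mirroring* replaces each digit $d$ by $D-d$. It replaces $\operatorname{val}(a)$ by $1-\operatorname{val}(a)$.

The *window* of a pair of rows $(a,b)$ at position $i\ge0$ is
$$(a_i,a_{i-1},a_{i-2},a_{i-3};\ b_{i-1},b_{i-2},b_{i-3},b_{i-4}),$$
where entries with negative index are omitted. Its *type* is $\bar\imath=\min(i,4)$.

**Definition 3.** A *rule* $R$ is a set of allowed windows of each type, subject to three conditions:

- the all-zero windows are allowed;
- the mirror of an allowed window is allowed;
- if the $a$-part of an allowed window is all zero, so is its $b$-part.

We write $a\to b$ if every window of $(a,b)$ is allowed. A *run* from $a$ is an infinite sequence $a=a^0\to a^1\to\cdots$. It is *regular* if each row $a^t$ is u.p. and the sequence $(a^t)_{t\ge0}$ is u.p.

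**Lemma 4.** *There is a computable function $N_0(D)\ge2$ such that the following hold for all $N\ge N_0(D)$.*

*(a) The map $\operatorname{val}$ is injective.*

*(b) From a rule $R$ one can compute an absorbing simple IMC $\mathcal I_R$ with one uncertain state such that, under both interpretations,*
$$S(\mathcal I_R)=\{\operatorname{val}(a):a\text{ has a regular run}\},\qquad S^*(\mathcal I_R)=\{\operatorname{val}(a):a\text{ has a run}\}.$$

*(c) From a mirror-closed set $H$ of digits containing $0$, one can compute an absorbing Markov Chain $\mathcal L_H$ such that a u.p. row $a$ satisfies $\operatorname{val}(a)\in S(\mathcal L_H)$ if and only if all its digits lie in $H$.*

*Proof.* **Encoding windows.** Let $B=D+1$. Omitting terms with negative index, define
$$d_i(a,b)=\sum_{j=0}^3B^{4+j}a_{i-j}-\sum_{j=1}^4B^{j-1}b_{i-j}.$$
The first sum is a multiple of $B^4$ and the second lies in $[0,B^4)$. Hence $d_i$ determines the window among those of its type.

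Let $\mu_h>0$ be the value of $d_i$ on the all-$D$ window of type $h$. Let $F_h$ and $Z_h$ be its sets of values on the allowed and the forbidden windows of that type. These sets are disjoint. The first two conditions of Definition 3 give $0\in F_h=\mu_h-F_h$. The third shows that $F_h$ has no negative element, so $F_h\subseteq[0,\mu_h]$. Lemma 3 provides a list $\Theta_h$ of total $\mu_h$ whose set $W_h$ of subset sums contains $F_h$ and avoids $Z_h$.

Put $P=\sum_{j=0}^3B^{4+j}\lambda^j$ and $P'=\sum_{j=1}^4B^{j-1}\lambda^j$, and let $p=P'/P\in(0,1)$. Then
$$\sum_i\lambda^id_i(a,b)=P\sum_i\lambda^ia_i-P'\sum_i\lambda^ib_i .$$
Dividing by the same identity for $a=b=D^\omega$ gives
$$\operatorname{val}(a)=(1-p)\,\frac{\sum_i\lambda^id_i(a,b)}{\sum_i\lambda^i\mu_{\bar\imath}}+p\operatorname{val}(b).\tag{1}$$

**Choosing $N_0$.** For each $H$ as in (c), let $\Theta_H$ be the list given by Lemma 3 for $\mu=D$, $F=H$ and $Z=\{0,\dots,D\}\setminus H$. For a given $D$ there are finitely many rules and sets $H$, and none of the lists depends on $N$.

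Let $V$ be the finite set of all digits, all window values, and all subset sums of these lists. Choose $N_0(D)$ so that $N_0(D)-1$ exceeds the diameter of $V$ divided by the least distance between two of its elements. Comparing the first differing term with the remaining tail shows that
$$(e_i)_{i\ge0}\mapsto\sum_i\lambda^ie_i\quad\text{is injective on }V^\omega.\tag{2}$$
This proves (a).

**Ladders.** Given five lists of positive rationals with totals $m_0,\dots,m_4$, put $\Omega_i=\sum_{j\ge i}\lambda^{j-i}m_{\min(j,4)}$. Their *ladder* is the Markov Chain with states $r_0,\dots,r_4$, started at $r_0$, and one sink for each entry of each list. From $r_h$ it moves to the sink of an entry $\theta$ of list $h$ with probability $\theta/\Omega_h$. It moves to $r_{\min(h+1,4)}$ with the remaining probability $\lambda\Omega_{h+1}/\Omega_h$.

The path that exits through $\theta$ after $i$ ladder steps has probability $\lambda^i\theta/\Omega_0$. The probabilities of events are therefore exactly the numbers $\sum_i\lambda^ie_i/\Omega_0$, where $e_i$ is a subset sum of list $\bar\imath$. The $\omega$-regular properties give exactly the u.p. sequences $(e_i)$. Taking all five lists equal to $\Theta_H$ and applying (2) proves (c).

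**The IMC.** Let $\mathcal L_1$ be the ladder whose lists each consist of $D$ ones. Its events have the probabilities $\operatorname{val}(a)$. Let $\mathcal L_2$ be the ladder of $\Theta_0,\dots,\Theta_4$. The IMC $\mathcal I_R$ consists of these ladders and two further states:

- the initial $\varepsilon$-state $u$, which enters $\mathcal L_1$ or moves to $v$;
- the state $v$, which enters $\mathcal L_2$ with probability $1-p$ and returns to $u$ with probability $p$.

Fix an event. Let $c_t$ be its conditional probability given that $\mathcal L_1$ is entered after $(uv)^tu$. Let $y_t$ be its conditional probability given that $\mathcal L_2$ is entered after $(uv)^{t+1}$. An adversary amounts to a sequence $(\xi_t)$, where $\xi_t$ is the probability of moving to $v$ after $(uv)^tu$. The event has probability
$$\sum_{t\ge0}p^t\xi_0\cdots\xi_{t-1}\big[(1-\xi_t)c_t+\xi_t(1-p)y_t\big]=c_0+\sum_{t\ge0}p^t\xi_0\cdots\xi_t\,\Delta_t,$$
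where $\Delta_t=(1-p)y_t+pc_{t+1}-c_t$.

If every $\Delta_t$ vanishes, the event is exact with value $c_0$ under both interpretations. Conversely, suppose that it is exact under either one. Taking all $\xi_t$ equal to $\xi$ shows that the convergent power series $\sum_tp^t\Delta_t\xi^{t+1}$ is constant on an interval. Hence every $\Delta_t$ vanishes.

Write $c_t=\operatorname{val}(a^t)$ and $y_t=\sum_i\lambda^ie^t_i/\sum_i\lambda^i\mu_{\bar\imath}$, with $e_i^t\in W_{\bar\imath}$. By (1) and (2),
$$\Delta_t=0\iff e_i^t=d_i(a^t,a^{t+1})\text{ for all }i.$$
A window of type $h$ has its value in $W_h$ if and only if it is allowed. Thus an exact event yields a run $(a^t)$ and has value $\operatorname{val}(a^0)$. If the event is $\omega$-regular, then every $a^t$ is u.p. The states of a DRA after reading $(uv)^t$ also form a u.p. sequence, so the run is regular.

Conversely, fix for each subset sum of each list one subset attaining it. Given a run, select the subsets attaining $a^t_i$ in $\mathcal L_1$ and $d_i(a^t,a^{t+1})$ in $\mathcal L_2$. This defines an exact event with value $\operatorname{val}(a^0)$. If the run is regular, the selected absorbed paths form a regular set. ∎

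We now encode machines as rules. A *machine* has finitely many control states, a counter in $\mathbb N$, and three stacks. Each stack holds an infinite word over $\{0,1,\square\}$, read from the top. Each control state prescribes one operation: push a given symbol on a given stack, pop a given stack, decrement the counter, or do nothing.

The permitted next control states depend on the current one, the three top symbols, and whether the counter is zero. If none is permitted, the machine *blocks*. It always blocks on an attempt to decrement zero. The second and third stacks can simulate a Turing machine tape.

Suppose that the machine has at most $m$ control states and starts in $s_0$. Put $D=135m$. A *cell* is a control state together with three stack symbols. Give the cells $(s_0,0,\square,\square)$ and $(s_0,1,\square,\square)$ the codes $D/5$ and $3D/5$. Give the other cells distinct codes in $\{1,\dots,D/5-1\}$. The set consisting of $0$ and all codes is disjoint from its mirror.

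A configuration with counter $n$ is written as the row $0^n\gamma_0\gamma_1\ldots$, where $\gamma_i$ codes the control state and the three symbols at depth $i$.

**Lemma 5.** *One can compute a rule for which the pairs $a\to b$ are exactly the steps of the machine, the pair $(0^\omega,0^\omega)$, and their mirrors.*

*Proof.* The unmirrored pairs are characterized by the following conditions at all positions $j$.

1. Each digit is $0$ or a code. In either row, a code is followed by a code with the same control state.
2. Whether $b_j$ is zero, and otherwise its stack symbols, are as dictated by $a_{j-1},a_j,a_{j+1}$. A pop copies one stack symbol from $a_{j+1}$. A push copies it from $a_{j-1}$, or writes the pushed symbol if $a_j$ is the first code. A decrement copies all three symbols from $a_{j+1}$, including at the last zero of $a$. All other stack symbols and zeros are unchanged.
3. If $a_j$ is the first code of $a$, then the control state in $b_j$ is permitted.

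A code $a_j$ is the first one exactly when $j=0$ or $a_{j-1}=0$. These two cases also tell whether the counter is zero. Each condition can therefore be checked in the window at $j+2$.

Allow the windows that pass these checks, contain only zeros and codes, and satisfy the third condition of Definition 3. The last requirement excludes no step, since the zero prefix shrinks by at most one digit. Allow their mirrors as well. Consecutive windows share an entry, and mirrored and unmirrored windows use disjoint digits. Hence no pair of rows can mix the two kinds. ∎

**Theorem 1.** *There is a fixed absorbing simple IMC $\mathcal U$ with one uncertain state that has the following property. For rational $\alpha\in(0,1)$, let $\mathcal U_\alpha=\alpha\,\mathcal U+(1-\alpha)\mathcal Z$, where $\mathcal Z$ is a single sink. Under either interpretation:*

*(i) the set of $\alpha$ with $1/2\in S(\mathcal U_\alpha)$ is $\Sigma^0_1$-complete;*

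*(ii) the set of $\alpha$ for which $1/2$ is approximable in $\mathcal U_\alpha$ is $\Pi^0_1$-complete.*

*Proof.* We first show that, in an absorbing IMC, the following are equivalent:

- $x$ is approximable;
- $x\in S^*$;
- for every $T$, some set of paths absorbed within $T$ steps has both bounds in $[x-\tau_T,x]$.

Suppose that the bounds of a sequence of properties tend to $x$. There are countably many absorbed paths, so along a subsequence the indicators converge on each of them. By dominated convergence, applied to each adversary or induced chain, the limit event is exact with value $x$. Restricting an exact event to the paths absorbed within $T$ steps gives the third statement. The third implies the first, since finite sets of absorbed paths are regular.

By Fact 1, the set in (i) is $\Sigma^0_1$. By Fact 1 and the third statement, the set in (ii) is $\Pi^0_1$.

For hardness, take a deterministic machine that starts with a program $e$ on its second stack, the other stacks blank, and counter zero. It simulates $e$ while counting the simulated steps. If $e$ halts with output $0$, the machine stays forever in one configuration. If $e$ halts with another output, the machine blocks. Let $R$ be its rule and let $\mathcal U=\mathcal I_R$, with $N=N_0(D)$.

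The starting row is eventually constant and its digits lie strictly between $0$ and $D/5$. Its value $x_e$ is therefore a rational in $(0,1/5)$, computable from $e$. If $e$ does not halt, the unique run from this row contains infinitely many distinct rows. Lemmas 4 and 5 give
$$x_e\in S(\mathcal U)\iff e\text{ halts with output }0,$$
$$x_e\in S^*(\mathcal U)\iff e\text{ does not halt with a nonzero output}.$$

Put $\alpha=1/(2(1-x_e))$. The equation $1/2=\alpha x+(1-\alpha)z$ gives $x=1-x_e$ for $z=0$ and $x=x_e$ for $z=1$. By Lemma 2 and symmetry, $1/2\in S(\mathcal U_\alpha)$ if and only if $x_e\in S(\mathcal U)$, and likewise for $S^*$. This proves both hardness claims. ∎

**Remark 1.** When a property with both bounds equal to $1/2$ exists, no computable function of $\alpha$ bounds the size of its smallest DRA. Otherwise Fact 1 would decide (i).

**Remark 2.** Statement (i) also holds if properties must be written in Linear Temporal Logic. When $e$ outputs $0$, the run and each of its rows are eventually constant. The event of Lemma 4 then depends only on the number of visits to each state, counted up to a fixed threshold, and such events are expressible in that logic.

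### C. Realization of All Admissible Sets

For $n\ge0$ and $w\in\{0,1\}^\omega$, consider the *input configuration* with control state $s_0$, counter $n$, the word $w$ on the first stack, and the other stacks blank. Its row has value
$$y_N(n,w)=N^{-n}\Big(\frac15+\frac25\Big(1-\frac1N\Big)\sum_{i\ge0}w_iN^{-i}\Big).$$
Let $C_N$ be the set of these values for u.p. $w$. It consists of rationals and does not depend on the machine. For $Y\subseteq[0,1]$, write $\operatorname{sym}(Y)=\{0,1\}\cup Y\cup(1-Y)$.

The sets that we need will depend on $N$, while $N$ must be large for the machines that enumerate them. The next lemma resolves this dependence.

**Lemma 6.** *Suppose that an algorithm, given $N\ge2$, enumerates two sets $Y_N,Y_N'\subseteq C_N$. One can compute a value of $N$ and absorbing simple IMCs, each with two uncertain states, that realize $\operatorname{sym}(Y_N)$ and $\operatorname{sym}(Y'_N)$.*

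*Proof.* For $j\ge1$, consider the machine that acts as follows from an input configuration $(n,w)$.

1. It writes $j$ in unary on a work stack and computes $N=N_0(270j)$.
2. It empties the counter and records $n$.
3. It enumerates the pairs of binary words $(w',w'')$, with $w''$ nonempty, such that $y_N(n,w'(w'')^\omega)\in Y_N$. It counts the steps of the enumeration, which never terminates by itself. Whenever a pair appears, it may choose that pair and proceed.
4. It pops the first stack forever and compares it with $w'(w'')^\omega$, deterministically and in bounded work space. It blocks at a mismatch.

A run that remains in stage 3 contains infinitely many configurations, so it is not regular. A run that reaches stage 4 has $w=w'(w'')^\omega$. It is regular because $w$ is u.p. and has finitely many suffixes. Hence $(n,w)$ has a regular run if and only if $w$ is u.p. and $y_N(n,w)\in Y_N$.

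This machine and its analogue for $Y'_N$ have at most $j+c$ control states, where $c$ is computable and independent of $j$. Choose $j\ge c$ and $m=2j$. Then $D=270j$, so the number $N$ computed in stage 1 is one to which Lemma 4 applies.

Let $R$ be the rule of the machine, and let $H=\{0,D/5,2D/5,3D/5,4D/5,D\}$. By Lemma 5, a row over $H$ that has a run is $0^\omega$, an input configuration, or the mirror of one of these. Lemmas 2 and 4 show that $\mathcal I_R\wedge\mathcal L_H$ realizes $\operatorname{sym}(Y_N)$. The same construction applies to $Y'_N$. ∎

The set $C_N$ is sparse, but averages of its elements represent every rational in $(0,1/2]$ in many ways.

**Lemma 7.** *Let $k\ge N\ge2$, let $x\in(0,1/2]$ be rational, and let $\Lambda=\{y\in\mathbb R^k:\sum_jy_j=kx\}$. Then $\Lambda\cap C_N^k$ is not covered by finitely many proper affine subspaces of $\Lambda$.*

*Proof.* **Choosing the scales.** Put $s(n,\ell)=\ell N^{-n}+(k-\ell)N^{-n-1}$. List these numbers, for $n\ge0$ and $1\le\ell\le k$, in decreasing order. They start at $k$ and tend to $0$. Each is less than twice the next, because
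$$s(n,\ell)-s(n,\ell-1)=(N-1)N^{-n-1}<s(n,0)=s(n+1,k).$$
Let $s=s(n,\ell)$ be the last one with $kx<3s/5$. Then $kx>3s/10$, so $r=(5kx-s)/2$ lies in $(0,s)$.

Put $n_j=n$ for $j\le\ell$ and $n_j=n+1$ for $j>\ell$. We seek
$$y_j=\frac{N^{-n_j}}5+\frac25\Big(1-\frac1N\Big)\sum_{i\ge n_j}w_{j,i}N^{-i}$$
with u.p. bit sequences $(w_{j,i})_i$. Write $\kappa_i=\sum_jw_{j,i}$ for the sum of column $i$, so that $0\le\kappa_n\le\ell$ and $0\le\kappa_i\le k$ for $i>n$. The condition $y\in\Lambda$ becomes
$$\Big(1-\frac1N\Big)\sum_{i\ge n}\kappa_iN^{-i}=r.\tag{3}$$

**Choosing the column sums.** Set $\rho_n=N^nr$ and $\rho_{i+1}=N\rho_i-(N-1)\kappa_i$. We keep $\rho_i\in(0,k)$ for $i>n$, which gives (3) by telescoping. This requires $N\rho_i\in J_{\kappa_i}$, where
$$J_\kappa=\big((N-1)\kappa,\ (N-1)\kappa+k\big).$$
Consecutive intervals overlap because $k\ge N$. The intervals $J_0,\dots,J_\ell$ cover $(0,N^{n+1}s)$, so $\kappa_n$ can be chosen. The intervals $J_0,\dots,J_k$ cover $(0,Nk)$, so all later $\kappa_i$ can be chosen.

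For $i>n$, choose $\kappa_i$ as a fixed function of $\rho_i$, with $0<\kappa_i<k$ whenever possible. The $\rho_i$ are bounded rationals with a common denominator, so $(\kappa_i)$ is u.p. The extreme choices occur only in the following situations.

- If $\kappa_i=0$, then $N\rho_i\le N-1$. Thus $\rho_i<1$ and $\rho_{i+1}=N\rho_i\le k-1$.
- If $\kappa_i=k$, then $N(k-\rho_i)\le N-1$. Thus $\rho_i>k-1$ and $k-\rho_{i+1}=N(k-\rho_i)\le k-1$.

Neither extreme can be followed by the other. Neither can repeat forever, since it multiplies a positive bounded quantity by $N$. Hence $0<\kappa_i<k$ for infinitely many $i$.

**Varying the solution.** Put the ones of column $i$ in its first $\kappa_i$ places. This gives a point of $\Lambda\cap C_N^k$, and so does any rearrangement within finitely many columns $i>n$.

Given $K$, choose $k-1$ disjoint groups of $K$ such columns with $0<\kappa_i<k$. In each column of group $j$, arrange that $w_{j,i}=1$ and $w_{k,i}=0$. For every $j<k$, now exchange these two bits in exactly one column of group $j$. This produces $K^{k-1}$ points, whose first $k-1$ coordinates range independently over $K$ values each. Those coordinates parametrize $\Lambda$, so a proper affine subspace contains at most $K^{k-2}$ of the points. Take $K$ larger than the number of subspaces. ∎

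Define
$$\operatorname{Avg}_k(Y)=\{(z_1+\dots+z_k)/k:\ z_1,\dots,z_k\in\operatorname{sym}(Y)\}.$$
Adding elements to $Y$ in order to obtain one average also creates unwanted averages. We remove them by intersecting two such sets.

**Lemma 8.** *Given $N\ge2$ and an enumeration of an admissible set $X$, one can enumerate $Y_N,Y'_N\subseteq C_N$ such that*
$$X=\operatorname{Avg}_N(Y_N)\cap\operatorname{Avg}_{N+1}(Y'_N).$$

*Proof.* Let $k\ge N$, let $Y\subseteq C_N$ and $Z\subseteq\mathbb Q$ be finite, and let $x\in(0,1/2]$ be rational. We claim that there are $y_1,\dots,y_k\in C_N$ with average $x$ such that $Y^+=Y\cup\{y_1,\dots,y_k\}$ satisfies
$$\operatorname{Avg}_k(Y^+)\cap Z\subseteq\operatorname{Avg}_k(Y)\cup\{x,1-x\}.\tag{4}$$

Treat $y$ as a variable point of $\Lambda$. There are finitely many formal sums of $k$ terms taken from $\operatorname{sym}(Y)$ and the expressions $y_j$ and $1-y_j$. Each is a constant plus $\sum_je_jy_j$, with integers $e_j$ satisfying $\sum_j|e_j|\le k$. Such a sum is constant on $\Lambda$ only if all $e_j$ are equal. This leaves three cases.

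- All $e_j=1$. The terms are $y_1,\dots,y_k$, and their average is $x$.
- All $e_j=-1$. The terms are $1-y_1,\dots,1-y_k$, and their average is $1-x$.
- All $e_j=0$. The new terms occur in pairs $y_j,\,1-y_j$. Replacing each pair by $0,1$ shows that the average lies in $\operatorname{Avg}_k(Y)$.

Every other formal sum has its average in $Z$ only on finitely many proper affine subspaces of $\Lambda$. Lemma 7 proves the claim. Condition (4) concerns finite sets of rationals, so a suitable tuple can be found by search.

Start with $Y=Y'=\emptyset$. Since $N$ and $N+1$ are coprime, $\operatorname{Avg}_N(Y)\cap\operatorname{Avg}_{N+1}(Y')=\{0,1\}$. Whenever an element $x\in X\cap(0,1/2]$ is enumerated, apply the claim twice. First extend $Y$, with $k=N$ and $Z=\operatorname{Avg}_{N+1}(Y')$. Then extend $Y'$, with $k=N+1$ and $Z=\operatorname{Avg}_N(Y)$ for the updated $Y$.

The intersection now contains $x$ and $1-x$, and by (4) it has gained nothing else. Let $Y_N$ and $Y'_N$ be the unions over all stages. Each average involves finitely many elements, so the final intersection is $X$. ∎

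**Theorem 2.** *Let $X,X'\subseteq[0,1]$. There is an IMC $\mathcal I$ with rational transition bounds such that*
$$S_{\rm IMDP}(\mathcal I)=X\quad\text{and}\quad S_{\rm UMC}(\mathcal I)=X'$$
*if and only if $X$ and $X'$ are admissible and $X\subseteq X'$. The IMC can be chosen simple and computed from enumerations of the two sets. Moreover, every admissible set is realized by an absorbing simple IMC.*

*Proof.* Necessity is Fact 1.

Let $X$ be admissible. Applying Lemma 6 to the algorithm of Lemma 8 gives a number $N$ and IMCs $\mathcal J,\mathcal J'$ that realize $\operatorname{sym}(Y_N)$ and $\operatorname{sym}(Y'_N)$. From disjoint copies of them, form
$$\mathcal I_X=\Big(\sum_{j=1}^N\frac1N\mathcal J_j\Big)\wedge\Big(\sum_{j=1}^{N+1}\frac1{N+1}\mathcal J'_j\Big).$$
This IMC is absorbing and simple. By Lemmas 2 and 8, it realizes $X$.

To separate the interpretations, add an $\varepsilon$-state $g$ with two new successors, both of which return to $g$ with probability $1$. Redirect every sink of $\mathcal I_X$ to $g$, and call the result $\mathcal I_X^\circ$.

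In any induced chain, $g$ is reached almost surely, and its choices are independent tosses of one coin. Von Neumann's procedure [7] turns them into fair bits by reading the tosses in pairs and discarding equal pairs. Rejection sampling on blocks of these bits gives any prescribed rational probability. A finite automaton can perform both steps. Together with Fact 1, this shows $S_{\rm UMC}(\mathcal I_X^\circ)=\mathbb Q\cap[0,1]$.

Now let $\phi$ be an $\omega$-regular property that is exact with value $x$ in the IMDP $\mathcal I_X^\circ$. Every absorbed path $\pi$ of $\mathcal I_X$ has positive probability. As in the proof of Lemma 1, the residual property after $\pi$ is exact in the three-state IMC started at $g$. By that lemma, its value is $0$ or $1$. Since $\phi$ has finitely many residuals, the paths $\pi$ with value $1$ form a regular set. This set has probability $x$ under every adversary of $\mathcal I_X$, so $x\in X$.

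Conversely, every regular set of absorbed paths of $\mathcal I_X$ defines a property of $\mathcal I_X^\circ$ with the same bounds. Thus $S_{\rm IMDP}(\mathcal I_X^\circ)=X$.

By Lemma 2, the IMC $\mathcal I_X^\circ\wedge\mathcal I_{X'}$ has IMDP spectrum $X\cap X'=X$ and UMC spectrum $X'$. All steps are effective. ∎

**Remark 3.** If only the IMDP spectrum is prescribed, five uncertain states suffice. Replace the $N$ copies of $\mathcal J$ by $N$ distinct states that lead with probability $1$ to one copy, and do the same for $\mathcal J'$. Both the property and the adversary can remember which of these states was visited, so the proof of Lemma 2 still applies.

## V. CASE STUDY

In the six-state grid model of [1], no transition has a fixed probability strictly between $0$ and $1$. By Lemma 1, its IMDP spectrum is $\{0,1\}$ from every initial state. The pattern seen there for two properties thus holds for all $\omega$-regular properties.

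For contrast, consider an agent that takes one of two routes at an $\varepsilon$-state. Each route ends in its own distinctly labeled sinks, with the known probabilities below. All entries are in twelfths.

| | Sink probabilities | Spectrum |
|---|---|---|
| First route | 2, 4, 6 | 0, 2, 4, 6, 8, 10, 12 |
| Second route | 1, 3, 3, 5 | 0, 1, 3, 4, 5, 6, 7, 8, 9, 11, 12 |
| Whole IMC | | 0, 4, 6, 8, 12 |

By Lemma 2, this IMC realizes $X=\{0,1/3,1/2,2/3,1\}$. For example, the property "end in the sink of weight 6 or in a sink of weight 3" has both bounds equal to $1/2$.

No Markov Chain has spectrum $X$. In such a chain, take properties $\phi$ and $\psi$ of probabilities $1/3$ and $1/2$. Their conjunction would have probability $0$ or $1/3$. Then $\phi\vee\psi$ would have probability $5/6$, or $\psi\wedge\neg\phi$ would have probability $1/6$, and neither number lies in $X$.

If the sinks are redirected to the state $g$ used in Theorem 2, the IMDP spectrum remains $X$, while the UMC spectrum becomes $\mathbb Q\cap[0,1]$.

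## VI. CONCLUSIONS

The satisfiability bounds of a given $\omega$-regular property are computable, yet the values at which such bounds coincide can form any admissible set. One uncertain state already makes it undecidable whether an IMC yields a fair bit, exactly or in the limit.

Two questions are not settled here. The first is to characterize the sets of approximable values. The second is whether the problems of Theorem 1 become decidable when no state is uncertain. For a two-state chain with self-loop probability $\lambda$ and one sink, the approximable values are the numbers $(1-\lambda)\sum_iw_i\lambda^i$ with $w_i\in\{0,1\}$. Membership in this set is an instance of the target discounted-sum problem [14].

## REFERENCES

[1] M. Dutreix and S. Coogan, "Satisfiability bounds for ω-regular properties in interval-valued Markov chains," arXiv:1809.06352, 2018.

[2] K. Chatterjee, K. Sen, and T. A. Henzinger, "Model-checking ω-regular properties of interval Markov chains," in *FoSSaCS*, 2008, pp. 302–317.

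[3] M. Benedikt, R. Lenhardt, and J. Worrell, "LTL model checking of interval Markov chains," in *TACAS*, 2013, pp. 32–46.

[4] J. Křetínský, T. Meggendorfer, and M. Weininger, "Satisfiability bounds for ω-regular properties in bounded-parameter Markov decision processes," arXiv:2207.13660.

[5] S. Bahmani, S. Paul, S. Schewe, S. Soudjani, and A. Trivedi, "Automata-theoretic verification of interval Markov decision processes," arXiv:2609.21966, 2026.

[6] A. Asadi, K. Chatterjee, E. Kafshdar Goharshady, M. Karrabi, A. Montaseri, and A. Shafiee, "Quantitative analysis of ω-regular robust MDPs," arXiv:2608.25968, 2026.

[7] J. von Neumann, "Various techniques used in connection with random digits," *National Bureau of Standards Applied Mathematics Series*, vol. 12, pp. 36–38, 1951.

[8] M. Blum, "Independent unbiased coin flips from a correlated biased source: a finite state Markov chain," *Combinatorica*, vol. 6, pp. 97–108, 1986.

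[9] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *Journal of Computer and System Sciences*, vol. 33, pp. 75–87, 1986.

[10] S. Beigi, O. Etesami, and A. Gohari, "Deterministic randomness extraction from generalized and distributed Santha–Vazirani sources," *SIAM Journal on Computing*, 2017; arXiv:1412.6641.

[11] S. Beigi, A. Bogdanov, O. Etesami, and S. Guo, "Complete classification of generalized Santha–Vazirani sources," arXiv:1709.03053, 2017.

[12] A. Jeż and A. Okhotin, "Computational completeness of equations over sets of natural numbers," *Information and Computation*, vol. 237, 2014.

[13] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[14] U. Boker, T. A. Henzinger, and J. Otop, "The target discounted-sum problem," in *LICS*, 2015.
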